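\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\renewcommand{\d}{\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\MCov}{MCov}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\dv}{div}

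\title[A Talagrand inequality for martingale transport]{A sharp Talagrand inequality for martingale transport from strongly log-concave measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper establishes a transport-entropy inequality under martingale constraints. Let $\mu$ be a probability measure on $\R^d$ with a log-concave density with respect to the standard Gaussian measure, and let $\nu$ dominate $\mu$ in convex order and have finite relative entropy $H(\nu|\mu)$. We show that $\mu$ and $\nu$ are the initial and the terminal law of a continuous martingale $M$ with
\[
\tfrac12\,\E\big[\tr\langle M\rangle_1-\log\det\big(I+\langle M\rangle_1\big)\big]\le H(\nu|\mu).
\]
The inequality does not depend on the dimension, and equality holds if $\mu$ is standard Gaussian and $\nu$ is Gaussian. For the proof, we first construct displacement interpolations that are, at the same time, marginal flows of martingales, and then bound their volatility by the entropy. Finally, for such $\mu$, we bound entropic prices after quoted maturities by risk measures with martingale transport penalties, derive an explicit price bound in terms of the positive part of the gamma, and extend the one-period form of the inequality to the Wiener space.
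\end{abstract}

\maketitle

\section{Introduction}

Any assessment of model risk rests on a choice of how to measure the distance between a reference model $\mu$ and an alternative $\nu$. In the theory of convex risk measures, cf.\ \cite{FS}, this choice is the penalty $\alpha$ in the representation $\rho(f)=\sup_\nu\big(\int f\,\d\nu-\alpha(\nu)\big)$. The relative entropy $H(\nu|\mu)$ measures how easily the two models can be told apart from data. A transport cost measures how far scenarios have to be moved, and reduces the computation of $\rho$ to a pointwise optimization, cf.\ \cite{BDT}. The two are linked by Talagrand's inequality
\begin{equation}\label{eq.T2}
\tfrac12\cW_2(\mu,\nu)^2\le H(\nu|\mu).
\end{equation}
It holds in every dimension if $\mu$ is the standard Gaussian measure $\gamma$, cf.\ \cite{Tal}, or has a log-concave density with respect to $\gamma$, cf.\ \cite{CE,OV}. It also holds on the Wiener space, cf.\ \cite{FU,Foe}.

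Kupper, Nendel, and Sgarabottolo \cite{KNS} study risk measures whose penalty is a weak optimal transport cost in the sense of \cite{GRST}, that is,
\[
\alpha(\nu)=\inf_{\kappa\in\Ker(\mu,\nu)}\int C\big(x,\kappa(x)\big)\,\mu(\d x),
\]
where $\Ker(\mu,\nu)$ consists of the stochastic kernels that carry $\mu$ to $\nu$. In \cite[Section 4.3]{KNS}, they use \eqref{eq.T2} to compare such a risk measure with the entropic one. In \cite[Sections 4.4, 4.5, and 5.2]{KNS}, they price claims that expire after the last quoted maturity. There, absence of arbitrage forces $\nu$ to dominate $\mu$ in convex order, and only martingale kernels are admitted, cf.\ \cite{BHP,Str}. These two examples lead to the question whether the entropy also controls the cost of a \emph{martingale} transport. For the quadratic cost, it does not. Every martingale coupling of $\mathcal N(0,1)$ and $\mathcal N(0,1+a)$ has quadratic cost $a$, whereas the relative entropy is
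\begin{equation}\label{eq.theta}
\Theta(a):=\tfrac12\big(a-\log(1+a)\big)\le\tfrac14a^2 .
\end{equation}

The purpose of this article is to identify the cost for which the answer is positive, together with the optimal constant. Let $\mu$ have a log-concave density with respect to $\gamma$, and let $\nu$ dominate $\mu$ in convex order with $H(\nu|\mu)<\infty$. Theorem \ref{thm.main} provides a continuous martingale $M$ with $M_0\sim\mu$, $M_1\sim\nu$, and
\begin{equation}\label{eq.intro}
\E\big[\tr\Theta\big(\langle M\rangle_1\big)\big]\le H(\nu|\mu).
\end{equation}
No irreducibility or smoothness of the marginals is required, and $\tr\Theta$ is the largest convex function of the quadratic variation for which such a statement is true. If $\nu$ does not dominate $\mu$, the entropy bounds the sum of two terms: half the squared Wasserstein distance from $\nu$ to the nearest law that does, and the cost of a martingale ending in that law.

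As a consequence, under the same assumption on $\mu$, the entropic price over all arbitrage-free extrapolations of $\mu$ is dominated by risk measures of the type considered in \cite{KNS}, see Corollary \ref{cor.risk}. One may use either a weak cost, which depends on the conditional covariance, or a universal multiple of the classical cost $\sum_i\min\{|y_i-x_i|^4,|y_i-x_i|^2\}$. For payoffs with a bounded Hessian, Corollary \ref{cor.gamma} gives a closed-form bound with optimal constants. Since \eqref{eq.intro} is free of the dimension, it also yields martingale kernels on the Wiener space whose conditional covariances are Hilbert--Schmidt operators, see Theorem \ref{thm.wiener}.

We are not aware of an earlier inequality of this type, even with a non-optimal constant. The barycentric transport inequalities of \cite{GRST}, see also \cite{GJ}, concern a cost that vanishes on pairs in convex order. The martingale Wasserstein inequalities of Jourdain and Margheriti \cite{JM} bound martingale transport costs by the product of a Wasserstein distance and a power of a centered moment of $\nu$. In combination with \eqref{eq.T2}, such bounds are of order $\sqrt{H(\nu|\mu)}$ when the entropy is small. F\"ollmer's extension of Talagrand's inequality \cite{Foe}, and the recent refinements \cite{Sym,Bass}, compare martingale laws on the path space by means of specific relative entropy, which is a different problem. Martingale transport with costs on the volatility is studied in \cite{HT}, and costs given by fourth moments or squared conditional second moments appear in \cite{BBV}. One obstacle in dimension $d\ge2$ is that the marginals may confine all martingale couplings to lower-dimensional sets, so that martingale transport is unstable, cf.\ \cite{BJ,MW}.

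The proof has two steps. In the first step, we approximate $\mu$ and $\nu$ by the images of a density $e^{\varphi-\psi}$ under $\nabla\varphi$ and $\nabla\psi$, where $\varphi$ and $\psi$ are convex. The linear interpolation of the two gradients is a generalized geodesic in the sense of \cite{AGS}, and it turns out to be the marginal flow of a martingale diffusion as well. The construction is a two-marginal version of the moment measures of Cordero-Erausquin and Klartag \cite{CEK}. It adapts Santambrogio's variational approach \cite{San}, Fathi's observation that moment maps yield Stein kernels \cite{Fat}, and the description of the convex order by maximal covariances, cf.\ \cite{WZ}. In the second step, we start from Cordero-Erausquin's transport proof of \eqref{eq.T2}, cf.\ \cite{CE}, and keep its remainder term. We combine it with a matrix inequality and with a weighted estimate for $D^2\varphi$, which is modelled on Kolesnikov's Sobolev estimates for Brenier maps \cite{Kol}.

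The paper proceeds as follows. Section \ref{sec.main} describes the setup and states the main result. In Section \ref{sec.pairs}, we construct the interpolation. Section \ref{sec.entropy} contains the entropy estimate and the proof of Theorem \ref{thm.main}. Section \ref{sec.examples} collects the applications, and shows that log-concavity cannot be replaced by Talagrand's inequality.

\subsection*{Notation}
We write $\cP_2(\R^d)$ for the Borel probability measures on $\R^d$ with finite second moment, $\cW_p$ for the Wasserstein distance of order $p$, $\mu f$ for $\int f\,\d\mu$, and $g(\mu)$ for the push-forward of $\mu$ under $g$. The convex order $\mu\preceq\nu$ means that $\mu g\le\nu g$ for all convex Lipschitz functions $g$. A \emph{continuous martingale} is a square-integrable $\R^d$-valued martingale $(M_s)_{s\in[0,1]}$ with continuous paths on some filtered probability space. Its matrix of quadratic covariations is denoted by $\langle M\rangle$, with $\langle M\rangle_0=0$.

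Symmetric matrices are ordered as quadratic forms, $|A|$ is the Hilbert--Schmidt norm, and $g(A)$ is defined by spectral calculus. For a convex $C^1$-function $g\colon[0,\infty)\to\R$, let $g^*(m):=\sup_{a\ge0}(am-g(a))$. Then,
\begin{equation}\label{eq.young}
\tr(NA)\le\tr g(A)+\tr g^*(N)\quad\text{for all symmetric }N\text{ and }A\ge0,
\end{equation}
with equality for $N=g'(A)$. This follows from the scalar inequality, since the squared inner products of two orthonormal bases form a doubly stochastic matrix. In particular, $A\mapsto\tr g(A)$ is convex.

\section{Martingale transport penalties and relative entropy}\label{sec.main}

We call a probability measure $\mu(\d x)=e^{-\Phi(x)}\,\d x$ on $\R^d$ \emph{strongly log-concave} if
\[
\Phi-\tfrac12|\cdot|^2\colon\R^d\to(-\infty,\infty]\quad\text{is convex.}
\]
Thus, the curvature bound is always normalized to one. In this case, every $\nu$ with $H(\nu|\mu)<\infty$ belongs to $\cP_2(\R^d)$. For $\mu,\nu\in\cP_2(\R^d)$, let
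\[
\delta(\mu,\nu):=\inf\big\{\cW_2(\zeta,\nu)\colon\zeta\in\cP_2(\R^d),\ \mu\preceq\zeta\big\}.
\]
The square of $\delta$ is the barycentric weak transport cost of \cite{GRST}, cf.\ \cite{ACJ,GJ}, although we do not use this fact. The following theorem, with $\Theta$ as in \eqref{eq.theta}, is the main result. It is proved in Section \ref{sec.entropy}.

\begin{theorem}\label{thm.main}
Let $\mu$ be strongly log-concave and $H(\nu|\mu)<\infty$. Then, there exists a continuous martingale $M$ with $M_0\sim\mu$, $\cW_2(\law M_1,\nu)=\delta(\mu,\nu)$, and
\begin{equation}\label{eq.main}
\tfrac12\,\delta(\mu,\nu)^2+\E\big[\tr\Theta\big(\langle M\rangle_1\big)\big]\le H(\nu|\mu).
\end{equation}
In particular, if $\mu\preceq\nu$, then $M_1\sim\nu$ and \eqref{eq.intro} holds.
\end{theorem}

\begin{remark}\label{rem.sharp}\
\begin{enumerate}[a)]
\item Let $\mu=\gamma$ and $\nu=\mathcal N(m,I+\Sigma)$ with $\Sigma\ge0$. Then, $H(\nu|\mu)=\frac12|m|^2+\tr\Theta(\Sigma)$ and $\delta(\mu,\nu)=|m|$, with unique minimizer $\mathcal N(0,I+\Sigma)$. Hence, $\E\langle M\rangle_1=\Sigma$, and Jensen's inequality gives equality in \eqref{eq.main}. By the same argument, every convex function of $\langle M\rangle_1$ that can replace $\tr\Theta$ in the theorem is bounded from above by $\tr\Theta$.
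\item For $\mu=\gamma\preceq\nu$, the inequality can be written in terms of the differential entropy $h$ as
\[
h(M_1)-h(M_0)\le\tfrac12\,\E\log\det\big(I+\langle M\rangle_1\big).
\]
With the expectation inside the determinant, this is the maximum entropy property of Gaussian measures. The theorem provides a martingale for which the expectation can be taken outside.
\item If $\mu$ has a log-concave density with respect to $\mathcal N(x_0,S)$ with $S>0$, the theorem applies after the change of variables $x\mapsto S^{-1/2}(x-x_0)$. This covers the Gaussian reference model in \cite[Section 5.2.2]{KNS}. It does not cover log-normal reference measures.
\end{enumerate}
\end{remark}

We now pass to weak transport costs. Let $c(y):=\sum_{i=1}^d\min\{y_i^4,y_i^2\}$. If $\vartheta\in\cP_2(\R^d)$ has mean $x$, we put
\[
C_{\rm cov}(x,\vartheta):=\tr\Theta(\Cov\vartheta)\qquad\text{and}\qquad C_4(x,\vartheta):=\frac1K\int c(y-x)\,\vartheta(\d y),
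\]
where $K>0$ is a constant. In all other cases, both costs are infinite.

\begin{corollary}\label{cor.static}
There exists a universal constant $K$ with the following property. If $\mu$ is strongly log-concave, $\mu\preceq\nu$, and $H(\nu|\mu)<\infty$, then there is a kernel $\kappa\in\Ker(\mu,\nu)$ with
\[
\int C\big(x,\kappa(x)\big)\,\mu(\d x)\le H(\nu|\mu)\quad\text{for both }C=C_{\rm cov}\text{ and }C=C_4.
\]
\end{corollary}

\begin{proof}
Let $M$ be as in Theorem \ref{thm.main}, and let $\kappa(x)$ be the conditional law of $M_1$ given $M_0=x$. Since $\Cov\kappa(M_0)=\E[\langle M\rangle_1|M_0]$, the claim for $C_{\rm cov}$ follows from Jensen's inequality.

Next, let $N:=M^i-M^i_0$, $q_i:=\langle N\rangle_1$, and $\tau:=\inf\{s\colon\langle N\rangle_s\ge1\}\wedge1$. Then,
\[
\min\{N_1^4,N_1^2\}\le16N_\tau^4+4(N_1-N_\tau)^2.
\]
By the Burkholder--Davis--Gundy inequality, the expectation of the right-hand side is at most a universal multiple of $\E[(q_i\wedge1)^2+(q_i-1)^+]=\E\min\{q_i^2,q_i\}$. Moreover, $\Theta(1)\min\{q^2,q\}\le\Theta(q)$ for all $q\ge0$. Since the $q_i$ are the diagonal entries of $\langle M\rangle_1$ and $\Theta$ is convex, $\sum_i\Theta(q_i)\le\tr\Theta(\langle M\rangle_1)$. This proves the claim for $C_4$.
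\end{proof}

\section{Displacement interpolation with martingale constraints}\label{sec.pairs}

In this section, we construct curves of measures that can be realized both by particles moving on straight lines and by a martingale.

\begin{definition}
A \emph{moment pair} consists of two functions $\varphi,\psi\in C^\infty(\R^d)$ with positive definite Hessians such that
\begin{enumerate}[(i)]
\item $\nabla\varphi$ and $\nabla\psi$ are bijections of $\R^d$,
\item $\lambda(\d z):=e^{\varphi(z)-\psi(z)}\,\d z$ is a probability measure with $\nabla\varphi,\nabla\psi\in L^2(\lambda)$.
\end{enumerate}
We say that the pair \emph{joins} $\nabla\varphi(\lambda)$ to $\nabla\psi(\lambda)$.
\end{definition}

Given a moment pair, we write $\E_\lambda$ for the integral with respect to $\lambda$, and put
\begin{gather*}
V:=D^2\varphi,\qquad U:=D^2\psi,\qquad w:=\nabla\psi-\nabla\varphi,\\
X_s:=(1-s)\nabla\varphi+s\nabla\psi,\qquad A_s:=2(1-s)V+2sU\qquad\text{for }s\in[0,1].
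\end{gather*}
The vector field $w$ plays two roles: it is the velocity of $X_s$, and it is minus the logarithmic gradient of the density of $\lambda$. For example, constant Hessians with $U=V+V^2$ give a moment pair that joins $\gamma$ to $\mathcal N(0,(I+V)^2)$.

All integrations by parts without compact support are justified by the next lemma.

\begin{lemma}\label{lem.ibp}
Let $\beta=e^{-\Psi}\,\d x$ be a probability measure with $\Psi\in C^1(\R^d)$ and $\nabla\Psi\in L^2(\beta)$. Let $\xi\in L^2(\beta)$ be a $C^1$-vector field with $(\dv\xi)^-\in L^1(\beta)$. Then, $\dv\xi\in L^1(\beta)$ and $\int\dv\xi\,\d\beta=\int\xi\cdot\nabla\Psi\,\d\beta$.
\end{lemma}

\begin{proof}
Choose $\chi_n\in C_c^\infty(\R^d)$ with $0\le\chi_n\uparrow1$ and $\|\nabla\chi_n\|_\infty\to0$. Then,
\[
\int\chi_n\dv\xi\,\d\beta=\int\big(\chi_n\,\xi\cdot\nabla\Psi-\xi\cdot\nabla\chi_n\big)\,\d\beta,
\]
and the claim follows by monotone and dominated convergence.
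\end{proof}

With $\beta=\lambda$ and $\xi\in\{\nabla\varphi,\nabla\psi\}$, the lemma shows that $\tr V,\tr U\in L^1(\lambda)$ and
\begin{equation}\label{eq.fisher}
\E_\lambda|w|^2=\E_\lambda\tr(U-V).
\end{equation}

We use the superposition principle \cite[Theorem 2.5]{Tre} in the following form. Let $(\mu_s)_{s\in[0,1]}$ be a weakly continuous curve of probability measures that solves $\partial_s\mu_s=\frac12\sum_{i,j}\partial_i\partial_j(a^{ij}_s\mu_s)$ in the weak sense, where $a\ge0$ is Borel measurable with $\int_0^1\int|a_s|\,\d\mu_s\,\d s<\infty$. Then, the associated martingale problem has a solution with continuous paths and marginals $\mu_s$.

\begin{proposition}\label{prop.mart}
Let $(\varphi,\psi)$ be a moment pair. Then, for all $f\in C^2(\R^d)$ with bounded Hessian,
\begin{equation}\label{eq.fp}
\E_\lambda f(X_1)-\E_\lambda f(X_0)=\frac12\int_0^1\E_\lambda\tr\big(D^2f(X_s)A_s\big)\,\d s.
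\end{equation}
Moreover, there exists a continuous martingale $M$ with $\langle M\rangle_t=\int_0^t\Sigma_s\,\d s$ such that, for every $s\in[0,1]$, the pair $(M_s,\Sigma_s)$ has the law of $(X_s,A_s)$ under $\lambda$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem.ibp} with $\xi=\nabla f(X_s)$,
\[
\frac{\d}{\d s}\E_\lambda f(X_s)=\E_\lambda\big[\nabla f(X_s)\cdot w\big]=\frac12\E_\lambda\tr\big(D^2f(X_s)A_s\big),
\]
which proves \eqref{eq.fp}. Since $\nabla\varphi$ and $\nabla\psi$ are onto, $\varphi$ and $\psi$ grow superlinearly, so that each $X_s$ is a diffeomorphism of $\R^d$. The same computation with time-dependent test functions shows that $\mu_s:=X_s(\lambda)$ solves the above equation with $a_s:=A_s\circ X_s^{-1}$. In addition,
\[
\int_0^1\int\tr a_s\,\d\mu_s\,\d s=\E_\lambda\tr(U+V)<\infty.
\]
The superposition principle yields a continuous local martingale with $M_s\sim\mu_s$ and $\Sigma_s=a_s(M_s)$. It is a square-integrable martingale, since $\E|M_0|^2+\E\tr\langle M\rangle_1<\infty$.
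\end{proof}

\subsection{Existence of moment pairs}
We say that $(\mu,\nu)$ is \emph{regular} if
\begin{enumerate}[(i)]
\item $\mu=e^{-\Phi}\,\d x$ with $\Phi\in C^\infty(\R^d)$ and $I\le D^2\Phi\le\Lambda I$ for some $\Lambda<\infty$,
\item $\nu=q\one_B\,\d y$ with an open ball $B$ and a positive function $q\in C^\infty(\R^d)$.
\end{enumerate}

We need the following special case of \cite[Theorem 1]{CEF}, which extends Caffarelli's regularity theory to unbounded domains. Let $Y\subset\R^d$ be open and convex. Let $p$ and $q$ be probability densities on $\R^d$ and $Y$, respectively, that are bounded and bounded away from zero on bounded sets. If both are of class $C^{k,1/2}_{\rm loc}$ for some $k\ge0$, then the Brenier map from $p$ to $q$ is a $C^{k+1,1/2}_{\rm loc}$-diffeomorphism from $\R^d$ onto $Y$.

\begin{proposition}\label{prop.exist}
Let $(\mu,\nu)$ be regular and $\eps>0$. Then, there exists a moment pair $(\varphi,\psi)$ with $\lambda\in\cP_2(\R^d)$ such that $\psi_0:=\psi-\frac\eps2|\cdot|^2$ has a positive definite Hessian, $\nabla\varphi(\lambda)=\mu$, $\nabla\psi_0(\lambda)=\nu$, and
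\begin{equation}\label{eq.eta}
\eta:=\eps\big(\E_\lambda|z|^2\big)^{1/2}\le\delta(\mu,\nu)+\sqrt{\eps d}.
\end{equation}
\end{proposition}

\begin{proof}
For $\lambda,\beta\in\cP_2(\R^d)$, let $\|\lambda\|^2:=\int|z|^2\,\lambda(\d z)$, and let $\MCov(\lambda,\beta)$ be the maximum of $\int z\cdot y\,\d\pi$ over all couplings $\pi$ of $\lambda$ and $\beta$. Gluing couplings gives
\begin{equation}\label{eq.mcov}
|\MCov(\lambda,\beta)-\MCov(\lambda,\beta')|\le\|\lambda\|\,\cW_2(\beta,\beta').
\end{equation}
Gluing with a martingale coupling, which exists by \cite{Str}, shows that $\MCov(\lambda,\cdot)$ is nondecreasing in convex order. We minimize
\[
J(\lambda):=\int p\log p\,\d z+\frac\eps2\|\lambda\|^2+\MCov(\lambda,\nu)-\MCov(\lambda,\mu)
\]
over all $\lambda=p\,\d z\in\cP_2(\R^d)$. The quantity $\int p\log p\,\d z+\frac\eps4\|\lambda\|^2$ is bounded from below, and the last two terms of $J$ grow at most linearly in $\|\lambda\|$. Hence, minimizing sequences have bounded second moments. The sum of the first two terms is, up to a constant, a relative entropy, and is therefore weakly lower semicontinuous. On sets with bounded second moments, $\MCov(\cdot,\beta)$ is weakly continuous. Indeed, it is $\cW_1$-Lipschitz if $\beta$ has compact support, and the general case follows from \eqref{eq.mcov}. Therefore, $J$ has a minimizer $\lambda=p\,\d z$.

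By Brenier's theorem, there are lower semicontinuous convex functions $\varphi$ and $\psi_0$ with $\nabla\varphi(\lambda)=\mu$ and $\nabla\psi_0(\lambda)=\nu$, and these maps attain the two maximal covariances. Since $B$ is bounded, we may take $\psi_0$ Lipschitz on $\R^d$. Let $\psi:=\psi_0+\frac\eps2|\cdot|^2$ and $w:=\nabla\psi-\nabla\varphi\in L^2(\lambda)$. For $\xi\in C_c^\infty(\R^d;\R^d)$ and small $|t|$, let $\lambda_t:=(\mathrm{id}+t\xi)(\lambda)$. Using the coupling $(z+t\xi,\nabla\varphi)$ and the dual potential $\psi_0$, respectively, we get
\begin{align*}
\MCov(\lambda_t,\mu)&\ge\MCov(\lambda,\mu)+t\,\E_\lambda[\xi\cdot\nabla\varphi],\\
\MCov(\lambda_t,\nu)&\le\MCov(\lambda,\nu)+\E_\lambda\big[\psi_0(z+t\xi)-\psi_0(z)\big].
\end{align*}
The entropy term changes by $-\E_\lambda\log\det(I+tD\xi)$. Hence,
\[
0\le J(\lambda_t)-J(\lambda)\le t\,\E_\lambda[\xi\cdot w-\dv\xi]+o(t).
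\]
Since $t$ can have either sign, $p\in W^{1,1}(\R^d)$ with $\nabla p=-wp$.

Let $\Omega$ be the interior of $\{\varphi<\infty\}$. This set is convex, $\lambda(\Omega)=1$, and $\varphi$ is locally Lipschitz on $\Omega$. After adding a constant to $\varphi$, we therefore have $p=e^{\varphi-\psi}\one_\Omega$ almost everywhere. Let $D$ be an open ball that meets $\Omega$. Since $\varphi$ has an affine minorant, $p\ge c_D$ on $D\cap\Omega$ for some $c_D>0$. Thus, $c_D\one_\Omega=\min\{p,c_D\}$ belongs to $W^{1,1}(D)$, which is only possible if $D\setminus\Omega$ is a null set. It follows that $\Omega=\R^d$.

In particular, $p=e^{\varphi-\psi}$ is positive and locally Lipschitz. If $p\in C^{k,1/2}_{\rm loc}$, the regularity theorem gives $\varphi,\psi_0\in C^{k+2,1/2}_{\rm loc}$, and so $p\in C^{k+2,1/2}_{\rm loc}$. By induction, $\nabla\varphi\colon\R^d\to\R^d$ and $\nabla\psi_0\colon\R^d\to B$ are smooth diffeomorphisms. Since $\psi$ is strongly convex, $\nabla\psi$ is a bijection of $\R^d$, and $(\varphi,\psi)$ is a moment pair.

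Finally, let $\zeta\in\cP_2(\R^d)$ with $\mu\preceq\zeta$. By Lemma \ref{lem.ibp} with $\xi(z)=z$, the monotonicity of $\MCov$, and \eqref{eq.mcov},
\[
d=\E_\lambda[z\cdot w]=\eps\|\lambda\|^2+\MCov(\lambda,\nu)-\MCov(\lambda,\mu)\ge\eps\|\lambda\|^2-\|\lambda\|\,\cW_2(\zeta,\nu).
\]
Therefore, $\eta^2\le\eps d+\eta\,\delta(\mu,\nu)$, which implies \eqref{eq.eta}.
\end{proof}

\section{Entropy bounds for the volatility}\label{sec.entropy}

In the Gaussian example $U=V+V^2$, the volatility $A_s=2V(I+sV)$ depends on time. In order to lose nothing in this case, we use a time-dependent running cost. For $s\in[0,1]$ and $v\ge0$, let
\[
b_s(v):=2v(1+sv)\qquad\text{and}\qquad m(v):=\frac12\Big(1-\frac1{(1+v)^2}\Big).
\]
We define $\Theta_s\colon[0,\infty)\to[0,\infty)$ by $\Theta_s(0)=0$ and $\Theta_s'(b_s(v))=m(v)$. Then, $\Theta_s$ is smooth, convex, and $\frac12$-Lipschitz. Since $1+b_{1/2}(v)=(1+v)^2$, we have $\Theta_{1/2}=\Theta$. Moreover, for $v\ge0$ and $n<\frac12$,
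\begin{equation}\label{eq.conj}
\Theta_s\big(b_s(v)\big)=\int_0^vm(u)b_s'(u)\,\d u,\qquad\Theta_s^*(n)=\int_0^{n^+}b_s\big((1-2t)^{-1/2}-1\big)\,\d t.
\end{equation}
Both expressions are affine in $s$, so that
\begin{equation}\label{eq.average}
\int_0^1\Theta_s\big(b_s(v)\big)\,\d s=\Theta(2v+v^2)\qquad\text{and}\qquad\int_0^1\Theta_s^*(n)\,\d s=\Theta^*(n).
\end{equation}
The \emph{action} of a moment pair is
\[
\cA(\varphi,\psi):=\int_0^1\E_\lambda\tr\Theta_s(A_s)\,\d s.
\]
Let $M$ be the martingale from Proposition \ref{prop.mart} and $N:=\Theta'(\langle M\rangle_1)$. By \eqref{eq.young} and \eqref{eq.average},
\[
\tr\Theta\big(\langle M\rangle_1\big)=\int_0^1\big(\tr(N\Sigma_s)-\tr\Theta_s^*(N)\big)\,\d s\le\int_0^1\tr\Theta_s(\Sigma_s)\,\d s,
\]
and therefore
\begin{equation}\label{eq.action}
\E\tr\Theta\big(\langle M\rangle_1\big)\le\cA(\varphi,\psi).
\end{equation}

It remains to bound the action by the entropy. For $v\ge0$ and positive definite matrices $U$ and $V$, let
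\begin{align*}
F(v)&:=1-\frac1{2(1+v)}-\frac1{2(1+v)^2},\\
G(U,V)&:=\tfrac12\tr(U-V)+\tr\big(UV^{-1}-I\big)-\log\det\big(UV^{-1}\big).
\end{align*}
With $r:=(1+v)^{-1}$, one has
\begin{equation}\label{eq.F}
F(v)=v\big(r+\tfrac12r^2\big)\in\big[0,\tfrac32v\big].
\end{equation}
The function $G$ will appear as a lower bound for the entropy. The first lemma compares it with the running cost, up to an error term. The second lemma shows that this error term has a favourable sign on average.

\begin{lemma}\label{lem.matrix}
For all positive definite matrices $U$ and $V$,
\[
G(U,V)\ge\int_0^1\tr\Theta_s\big(2(1-s)V+2sU\big)\,\d s+\tr\big[F(V)\big(UV^{-1}-I-V\big)\big].
\]
\end{lemma}

\begin{proof}
Fix $V$, and let $\Gamma(U)$ be the left-hand side minus the right-hand side. We show that $\Gamma$ is convex and vanishes, together with its gradient, at $U_*:=V+V^2$.

At $U_*$, the argument of $\Theta_s$ equals $b_s(V)$ and the last term vanishes. Each eigenvalue $v$ of $V$ contributes $\frac12v^2+v-\log(1+v)=\Theta(2v+v^2)$ to $G(U_*,V)$. Hence, $\Gamma(U_*)=0$ by \eqref{eq.average}. Moreover,
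\[
\nabla\Gamma(U_*)=\tfrac12I+V^{-1}-U_*^{-1}-m(V)-F(V)V^{-1}.
\]
By \eqref{eq.F}, the eigenvalues of this matrix are $\frac12+r-\frac12(1-r^2)-(r+\frac12r^2)=0$.

We turn to the convexity. Let $E$ be a symmetric matrix, $s\in(0,1]$, and $A:=2(1-s)V+2sU$, with eigenvalues $a_1,\dots,a_d$. In an eigenbasis of $A$, the Daleckii--Krein formula, cf.\ \cite[Section V.3]{Bha}, reads
\[
\frac{\d^2}{\d t^2}\Big|_{t=0}\tr\Theta_s(A+2stE)=4s^2\sum_{i,j}\frac{\Theta_s'(a_i)-\Theta_s'(a_j)}{a_i-a_j}\,E_{ij}^2,
\]
where the quotient is $\Theta_s''(a_i)$ if $a_i=a_j$. Writing $a_i=b_s(u)$ and $a_j=b_s(v)$, we find that
\[
a_ia_j\,\frac{\Theta_s'(a_i)-\Theta_s'(a_j)}{a_i-a_j}=\frac{(2+u+v)uv}{(1+u)^2(1+v)^2}\Big(1+\frac{s^2uv}{1+s(u+v)}\Big).
\]
The right-hand side is nondecreasing in $s$. At $s=1$, it equals
\[
\frac{(2+u+v)uv}{(1+u)(1+v)(1+u+v)}\le1,
\]
since the denominator exceeds the numerator by $(1+u+v)^2-uv$. Using $A\ge2sU$, we obtain
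\[
\frac{\d^2}{\d t^2}\Big|_{t=0}\tr\Theta_s(A+2stE)\le4s^2\tr\big(A^{-1}EA^{-1}E\big)\le\tr\big(U^{-1}EU^{-1}E\big).
\]
The last expression is the second derivative of $-\log\det(U+tE)$ at $t=0$, and all remaining terms of $\Gamma$ are affine in $U$. Integrating over $s$ shows that $\Gamma$ is convex.
\end{proof}

\begin{lemma}\label{lem.weighted}
Let $(\varphi,\psi)$ be a moment pair with $\nabla\varphi(\lambda)=\mu=e^{-\Phi}\,\d x$, where $\Phi\in C^\infty(\R^d)$ and $I\le D^2\Phi\le\Lambda I$. Then, $\tr(UV^{-1})\in L^1(\lambda)$ and
\[
\E_\lambda\tr\big[F(V)\big(UV^{-1}-I-V\big)\big]\ge0.
\]
\end{lemma}

\begin{proof}
We regard $U$, $V$, and $w$ as functions of $x=\nabla\varphi(z)$, and write $\partial_i$ for the derivative with respect to $x_i$. Then, $\partial_kw_j=(UV^{-1}-I)_{jk}$. Let
\[
Z:=UV^{-1}-I-VD^2\Phi.
\]
We apply Lemma \ref{lem.ibp} first in the variable $x$ with $\xi=w$, and then in the variable $z$ with $\xi=\nabla\Phi\circ\nabla\varphi$. This shows that $\tr(UV^{-1})$ is integrable and
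\[
\int\tr\big(UV^{-1}-I\big)\,\d\mu=\int w\cdot\nabla\Phi\,\d\mu=\int\tr\big(VD^2\Phi\big)\,\d\mu.
\]
Thus, $\int\tr Z\,\d\mu=0$. Let $R:=(I+V)^{-1}$ and $P:=I-F(V)=\frac12(R+R^2)$. It suffices to prove that
\begin{equation}\label{eq.PZ}
\int\tr(PZ)\,\d\mu\le0.
\end{equation}
Indeed, \eqref{eq.PZ} gives $\int\tr(F(V)Z)\,\d\mu\ge0$, and $\tr(F(V)VD^2\Phi)\ge\tr(F(V)V)$ because $F(V)V\ge0$ and $D^2\Phi\ge I$. Note that $\tr(PZ)$ is integrable, since $0\le\tr(PUV^{-1})\le\tr(UV^{-1})$.

For $g\in C_c^\infty(\R^d)$, an integration by parts in $z$ yields $\int w_jg\,\d\mu=\sum_i\int V_{ij}\partial_ig\,\d\mu$. Hence, $w_j=\sum_i(V_{ij}\partial_i\Phi-\partial_iV_{ij})$. Differentiating with respect to $x_k$, we get
\[
Z_{jk}=\sum_i\big(\partial_i\Phi\,\partial_kV_{ij}-\partial_i\partial_kV_{ij}\big).
\]
Therefore, for every $\chi\in C_c^\infty(\R^d)$,
\begin{equation}\label{eq.cutoff}
\int\chi^2\tr(PZ)\,\d\mu=\int\sum_{i,j,k}\partial_i\big(\chi^2P_{kj}\big)\,\partial_kV_{ij}\,\d\mu.
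\end{equation}

The integrand on the right is invariant under orthogonal changes of coordinates. At a given point, we may thus assume that $V$ is diagonal with entries $v_1,\dots,v_d$. Let $r_j:=(1+v_j)^{-1}$, and let $\varphi_{ijk}$ denote the third derivatives of $\varphi$ with respect to $z$. By the chain rule and the identity $\partial_iR=-R(\partial_iV)R$,
\[
\partial_kV_{ij}=\frac{\varphi_{ijk}}{v_k}\qquad\text{and}\qquad\partial_iP_{kj}=-\frac{r_jr_k(1+r_j+r_k)}2\,\frac{\varphi_{ijk}}{v_i}.
\]
So the integrand equals
\[
-\frac{\chi^2}2\sum_{i,j,k}r_jr_k(1+r_j+r_k)\frac{\varphi_{ijk}^2}{v_iv_k}+2\chi\sum_{j,k}\partial_j\chi\,P_{kk}\,\frac{\varphi_{jkk}}{v_k}.
\]
All terms in the first sum are nonnegative, and we keep only those with $i=k$. With $t_{jk}:=|\chi\varphi_{jkk}|/v_k$ and $0\le P_{kk}\le r_k$, the integrand is at most
\[
\sum_{j,k}\Big(-\frac12r_jr_kt_{jk}^2+2r_k|\partial_j\chi|\,t_{jk}\Big)\le\sum_{j,k}\frac{2r_k}{r_j}|\partial_j\chi|^2\le2d\,(1+\tr V)\,|\nabla\chi|^2.
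\]
We insert the functions $\chi_n$ from the proof of Lemma \ref{lem.ibp} into \eqref{eq.cutoff}. Since $\tr V$ is integrable, \eqref{eq.PZ} follows as $n\to\infty$.
\end{proof}

\begin{proposition}\label{prop.sequence}
Let $\mu$ be strongly log-concave and $H(\nu|\mu)<\infty$. Then, there exist moment pairs $(\varphi_n,\psi_n)$, joining measures $\mu_n$ to measures $\zeta_n$, such that $\cW_2(\mu_n,\mu)\to0$, $\limsup_n\cW_2(\zeta_n,\nu)\le\delta(\mu,\nu)$, and
\[
\limsup_{n\to\infty}\Big(\tfrac12\cW_2(\zeta_n,\nu)^2+\cA(\varphi_n,\psi_n)\Big)\le H(\nu|\mu).
\]
\end{proposition}

\begin{proof}
First, assume that $(\mu,\nu)$ is regular, and let $\eps>0$. Let $\varphi$, $\psi$, $\psi_0$, and $\eta$ be as in Proposition \ref{prop.exist}. Put $U_0:=U-\eps I>0$ and $w_0:=w-\eps z=\nabla\psi_0-\nabla\varphi$. The change of variables formula gives $e^{-\Phi(\nabla\varphi)}\det V=q(\nabla\psi_0)\det U_0$. Since $D^2\Phi\ge I$, it follows that
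\begin{align*}
H(\nu|\mu)&=\E_\lambda\big[\Phi(\nabla\psi_0)-\Phi(\nabla\varphi)-\log\det(U_0V^{-1})\big]\\
&\ge\E_\lambda\big[\nabla\Phi(\nabla\varphi)\cdot w_0+\tfrac12|w_0|^2-\log\det(U_0V^{-1})\big].
\end{align*}
All terms are integrable, because $\log\frac{\d\nu}{\d\mu}$ is bounded on $B$ and $\Phi$ has a bounded Hessian. By Lemma \ref{lem.ibp} in the variable $x=\nabla\varphi(z)$,
\[
\E_\lambda\big[\nabla\Phi(\nabla\varphi)\cdot w_0\big]=\E_\lambda\tr\big(U_0V^{-1}-I\big).
\]
By \eqref{eq.fisher} and $\E_\lambda[z\cdot w]=d$,
\[
\E_\lambda|w_0|^2=\E_\lambda|w|^2-2\eps d+\eta^2=\E_\lambda\tr(U_0-V)-\eps d+\eta^2.
\]
Altogether, $H(\nu|\mu)\ge\frac12\eta^2+\E_\lambda G(U_0,V)-\frac12\eps d$.

We apply Lemma \ref{lem.matrix} to $(U_0,V)$, and then replace $U_0$ by $U$ on its right-hand side. Since $\Theta_s$ is $\frac12$-Lipschitz, the first term changes by at most $\frac12\eps d$. By \eqref{eq.F}, the second term changes by at most $\frac32\eps d$. Hence, by Lemma \ref{lem.weighted}, $\E_\lambda G(U_0,V)\ge\cA(\varphi,\psi)-2\eps d$. The measure $\zeta:=\nabla\psi(\lambda)$ satisfies $\cW_2(\zeta,\nu)\le\eta$, so that
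\begin{equation}\label{eq.regular}
\tfrac12\cW_2(\zeta,\nu)^2+\cA(\varphi,\psi)\le H(\nu|\mu)+\tfrac52\eps d,\qquad\cW_2(\zeta,\nu)\le\delta(\mu,\nu)+\sqrt{\eps d}.
\end{equation}

We now consider the general case. For $t\in(0,1)$ and $\beta\in\cP_2(\R^d)$, let $\beta^t$ be the law of $\sqrt{1-t}\,Y+\sqrt t\,Y'$ with independent $Y\sim\beta$ and $Y'\sim\gamma$. Then, $\beta^t$ has a smooth positive density, and $\cW_2(\beta^t,\beta)\to0$ as $t\downarrow0$. The map $\beta\mapsto\beta^t$ preserves the convex order, and it increases neither $\cW_2$ nor the relative entropy. Therefore,
\[
\delta(\mu^t,\nu^t)\le\delta(\mu,\nu)\qquad\text{and}\qquad H(\nu^t|\mu^t)\le H(\nu|\mu).
\]
By Pr\'ekopa's theorem, $\mu^t$ is strongly log-concave. As for every convolution with $\mathcal N(0,tI)$, the Hessian of its potential is at most $t^{-1}I$.

Let $\nu^{t,k}$ be $\nu^t$ conditioned on the centered ball of radius $k$. Then, $(\mu^t,\nu^{t,k})$ is regular, and $\cW_2(\nu^{t,k},\nu^t)\to0$ and $H(\nu^{t,k}|\mu^t)\to H(\nu^t|\mu^t)$ as $k\to\infty$. Since $\delta(\mu^t,\cdot)$ is $1$-Lipschitz with respect to $\cW_2$, the claim follows by applying \eqref{eq.regular} to $(\mu^{t_n},\nu^{t_n,k_n})$ with $t_n\downarrow0$, $\eps_n\downarrow0$, and $k_n$ sufficiently large.
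\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
Let $(\varphi_n,\psi_n)$ be as in Proposition \ref{prop.sequence}, and let $M^n$ be the corresponding martingales from Proposition \ref{prop.mart}. Put $\tau_n:=\tr\langle M^n\rangle_1$. Since $a\le4\Theta(a)+1$ for all $a\ge0$, \eqref{eq.action} implies that $\sup_n\E\tau_n<\infty$.

To obtain a limit with continuous paths, we change time. For $t\ge0$, let
\[
T^n_t:=\inf\big\{s\colon\tr\langle M^n\rangle_s\ge t\big\}\wedge1,\qquad N^n_t:=M^n_{T^n_t},\qquad Q^n_t:=\langle M^n\rangle_{T^n_t}.
\]
Since $\tr\langle M^n\rangle$ is continuous and strictly increasing, $N^n$ is a martingale on $[0,\infty)$ with continuous paths and quadratic variation $Q^n$, and $\tr Q^n_t=t\wedge\tau_n$. Both processes are constant after $\tau_n$. The paths of $Q^n$ are $1$-Lipschitz, and $\E|N^n_t-N^n_u|^4$ is at most a fixed multiple of $|t-u|^2$. Hence, the laws of $(N^n,Q^n,\tau_n)$ are tight with respect to locally uniform convergence of the paths.

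Passing to a subsequence and using Skorokhod's representation, we may assume that $(N^n,Q^n,\tau_n)\to(N,Q,\tau)$ almost surely, with $\tau<\infty$. The limit processes are constant after $\tau$, and the terminal values converge, i.e., $N^n_\infty\to N_\infty$ and $Q^n_\infty\to Q_\infty$. For each $t$, the sequence $N^n_t-N^n_0$ is bounded in $L^4$. Therefore, $N-N_0$ and $(N-N_0)(N-N_0)^\top-Q$ are martingales in the filtration generated by $(N,Q)$. By Fatou's lemma, $\E\tr Q_\infty<\infty$. Thus, $M_s:=N_{s/(1-s)}$, with $M_1:=N_\infty$, is a continuous martingale with $M_0\sim\mu$ and $\langle M\rangle_1=Q_\infty$.

The law $\zeta$ of $M_1$ is the weak limit of $\zeta_n$, and $\mu\preceq\zeta$ by Jensen's inequality. Since $\cW_2$ is weakly lower semicontinuous,
\[
\delta(\mu,\nu)\le\cW_2(\zeta,\nu)\le\liminf_{n\to\infty}\cW_2(\zeta_n,\nu)\le\limsup_{n\to\infty}\cW_2(\zeta_n,\nu)\le\delta(\mu,\nu).
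\]
Finally, Fatou's lemma and \eqref{eq.action} give $\E\tr\Theta(\langle M\rangle_1)\le\liminf_n\cA(\varphi_n,\psi_n)$. Now, \eqref{eq.main} follows from Proposition \ref{prop.sequence}.
\end{proof}

\section{Examples and applications}\label{sec.examples}

\subsection{Entropic prices after quoted maturities}
Let $\mu$ be the law of the discounted assets at the last quoted maturity. For a Borel measurable payoff $f$ of at most quadratic growth with a later maturity, consider
\[
\cE(f):=\sup\big\{\nu f-H(\nu|\mu)\colon\mu\preceq\nu,\ H(\nu|\mu)<\infty\big\}.
\]
This is the entropic risk measure, restricted to the models without calendar arbitrage. For a weak transport cost $C$, let
\begin{align*}
\rho_C(f)&:=\sup_\nu\Big(\nu f-\inf_{\kappa\in\Ker(\mu,\nu)}\int C\big(x,\kappa(x)\big)\,\mu(\d x)\Big),\\
f^C(x)&:=\sup_\vartheta\big(\vartheta f-C(x,\vartheta)\big),
\end{align*}
with the convention $\infty-\infty=-\infty$. By \cite[Theorem 2.1]{KNS}, $\rho_C(f)=\int f^C\,\d\overline\mu$ for the costs from Section \ref{sec.main} whenever the right-hand side is finite, where $\overline\mu$ is the completion of $\mu$. The next corollary therefore bounds $\cE$, which involves a convex order constraint, by a pointwise optimization that does not depend on $\mu$.

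\begin{corollary}\label{cor.risk}
Let $\mu$ be strongly log-concave and $C\in\{C_{\rm cov},C_4\}$.
\begin{enumerate}[a)]
\item For every Borel function $f$ of at most quadratic growth, $\cE(f)\le\rho_C(f)$. Equality holds if $\mu=\gamma$, $C=C_{\rm cov}$, and $f$ is a polynomial of degree at most two.
\item For every continuous function $f$ of at most linear growth,
\[
\inf_g\Big(\log\int e^{f+g}\,\d\mu-\mu g\Big)=\cE(f)\le\int f^C\,\d\overline\mu,
\]
where the infimum runs over all convex Lipschitz functions $g$.
\end{enumerate}
\end{corollary}

\begin{proof}
The inequality in a) follows from Corollary \ref{cor.static}. It implies the inequality in b), since $\rho_C(f)\le\int f^C\,\d\overline\mu$. If $f$ is a polynomial with constant Hessian $2N$ and $C=C_{\rm cov}$, then
\[
f^C=f+\sup_{\Sigma\ge0}\big(\tr(N\Sigma)-\tr\Theta(\Sigma)\big).
\]
For $\mu=\gamma$, the measures $\nu=\mathcal N(0,I+\Sigma)$ thus give $\cE(f)\ge\int f^C\,\d\gamma$, which proves the equality in a).

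It remains to prove the equality in b). For $\nu$ with finite relative entropy, let
\[
L(\nu,g):=\nu(f+g)-\mu g-H(\nu|\mu).
\]
Then, $\sup_\nu\inf_gL=\cE(f)$, and $\inf_g\sup_\nu L$ is the left-hand side in b) by the Gibbs variational principle. Let $\ell<\inf_g\sup_\nu L$. By \eqref{eq.T2}, each set $\{\nu\colon L(\nu,g)\ge\ell\}$ has bounded second moments. It is $\cW_1$-closed and hence $\cW_1$-compact. Since $L$ is concave in $\nu$ and affine in $g$, the minimax theorem on the convex hull of finitely many functions $g$ shows that these sets have the finite intersection property. So they have a common point, and $\cE(f)\ge\ell$.
\end{proof}

\subsection{Price bounds in terms of the gamma}
Concave payoffs cannot gain value along the convex order. The next result quantifies this for general smooth payoffs. The negative part of the Hessian does not enter the bound, and neither does the dimension.

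\begin{corollary}\label{cor.gamma}
Let $\mu$ be strongly log-concave, $\mu\preceq\nu$, and $H(\nu|\mu)<\infty$. Let $f\in C^2(\R^d)$ have a bounded Hessian, with $|(D^2f)^+|\le b$ and $D^2f\le LI$ for some $b,L\ge0$. Then,
\[
\nu f-\mu f\le b\sqrt{H(\nu|\mu)}+L\,H(\nu|\mu).
\]
Neither of the two terms can be multiplied by a constant smaller than one.
\end{corollary}

\begin{proof}
We may assume that $L>0$, since otherwise $f$ is concave. By \eqref{eq.conj}, $\Theta_s^*(n)/n^2$ is a power series with nonnegative coefficients on $(0,\frac12)$, and is therefore nondecreasing. Hence, for $0<t<1/L$,
\[
\tr\Theta_s^*\big(\tfrac t2D^2f\big)\le\frac{b^2}{L^2}\,\Theta_s^*\big(\tfrac{tL}2\big).
\]
Moreover, $\Theta^*(n)=-n-\frac12\log(1-2n)\le n^2/(1-2n)$ on $[0,\frac12)$. For the moment pairs from Proposition \ref{prop.sequence}, \eqref{eq.fp}, \eqref{eq.young}, and \eqref{eq.average} thus give
\[
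t\,(\zeta_nf-\mu_nf)\le\cA(\varphi_n,\psi_n)+\frac{b^2t^2}{4(1-tL)}.
\]
Since $\delta(\mu,\nu)=0$, we have $\mu_n\to\mu$ and $\zeta_n\to\nu$ in $\cW_2$. Letting $n\to\infty$ and writing $1/t=L+u$, we obtain
\[
\nu f-\mu f\le(L+u)H(\nu|\mu)+\frac{b^2}{4u}\quad\text{for all }u>0,
\]
and the bound follows by minimizing over $u$. For the last claim, take $d=1$, $f(x)=\frac12x^2$, $\mu=\gamma$, and $\nu=\mathcal N(0,1+a)$, and let $a\downarrow0$ or $a\to\infty$.
\end{proof}

\subsection{Martingale uncertainty on the path space}
Let $X$ be the space of continuous paths $[0,1]\to\R^d$ starting at zero, endowed with the supremum norm, and let $\mu$ be the Wiener measure. We identify a path $x$ with the sequence $(x_i)_{i\in\N}$ of its L\'evy--Ciesielski coefficients. These are continuous linear functionals, which are independent and standard normal under $\mu$. In this way, $X$ becomes a Borel subset of $\R^\N$ with the same Borel sets, and the Cameron--Martin space becomes $\ell^2$. For a kernel $\kappa$ on $X$, let
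\[
\Sigma(x)_{ij}:=\int(y_i-x_i)(y_j-x_j)\,\kappa(x,\d y)\quad\text{for }i,j\in\N.
\]

\begin{theorem}\label{thm.wiener}
Let $\nu$ be a Borel probability measure on $X$ with $\mu\preceq\nu$ and $H(\nu|\mu)<\infty$. Then, there exists $\kappa\in\Ker(\mu,\nu)$ such that, for $\mu$-almost all $x$, the measure $\kappa(x)$ has barycenter $x$ and $\Sigma(x)$ is a Hilbert--Schmidt operator on $\ell^2$, and
\[
\int\tr\Theta\big(\Sigma(x)\big)\,\mu(\d x)\le H(\nu|\mu).
\]
\end{theorem}

\begin{proof}
The projection $x\mapsto x^{(n)}:=(x_1,\dots,x_n)$ preserves the convex order and does not increase the relative entropy. Corollary \ref{cor.static} yields martingale couplings $\pi_n$ of the projected measures whose $C_{\rm cov}$-cost is at most $H(\nu|\mu)$. Filling the remaining coordinates with zeros, we obtain a tight sequence on $\R^\N\times\R^\N$. Let $\pi=\mu\otimes\kappa$ be a limit point. It is a coupling of $\mu$ and $\nu$.

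For $n\ge k$, the laws of $x^{(k)}$ and $y^{(k)}$ under $\pi_n$ do not depend on $n$ and have finite second moments. Hence, integrals of continuous functions of finitely many coordinates with at most quadratic growth pass to the limit. In particular, $\int g(x)(y_i-x_i)\,\d\pi=0$ for all $i$ and all bounded continuous cylinder functions $g$. By Fernique's theorem and the finiteness of the entropy, the norm is $\nu$-integrable. Thus, $\kappa(x)$ has barycenter $x$ for $\mu$-almost all $x$.

Let $\Sigma_k$ be the upper left $k\times k$ block of $\Sigma$, and let $\ell<\frac12$. Let $N$ be a continuous cylinder function with values in the set of symmetric $k\times k$ matrices between $0$ and $\ell I$. Applying \eqref{eq.young} under $\pi_n$ and passing to the limit, we get
\[
\int\big(\tr(N\Sigma_k)-\tr\Theta^*(N)\big)\,\d\mu\le H(\nu|\mu).
\]
Every Borel function with values in this compact convex set is an almost sure limit of such functions, so the inequality extends to Borel measurable $N$. We choose $N=\Theta'(\Sigma_k)\one_{\{\tr\Sigma_k\le j\}}$ and let $j\to\infty$. This yields $\int\tr\Theta(\Sigma_k)\,\d\mu\le H(\nu|\mu)$.

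By Cauchy's interlacing theorem, the decreasingly ordered eigenvalues of $\Sigma_k$ are nondecreasing in $k$. Therefore, $\int\sup_k\tr\Theta(\Sigma_k)\,\d\mu\le H(\nu|\mu)$. Wherever the supremum is finite, the Hilbert--Schmidt norms of $\Sigma_k$ are bounded. At these points, $\Sigma$ is a Hilbert--Schmidt operator, its eigenvalues are the limits of those of $\Sigma_k$, and $\tr\Theta(\Sigma)=\sup_k\tr\Theta(\Sigma_k)$.
\end{proof}

For example, let $\nu$ be the centered Gaussian measure under which the $x_i$ are independent with variances $1+1/i$. Then, $H(\nu|\mu)=\sum_i\Theta(1/i)<\infty$, and the theorem applies. On the other hand, every martingale coupling of $\mu$ and $\nu$ has quadratic Cameron--Martin cost $\sum_i1/i=\infty$.

\subsection{The role of log-concavity}
We close with a measure that satisfies Talagrand's inequality with some constant, but not the martingale inequality with any constant. Let $\mu$ be the uniform distribution on $(-3,3)^2\setminus[-1,1]^2$. Since this is a bounded connected Lipschitz domain, $\mu$ satisfies a logarithmic Sobolev inequality, and hence \eqref{eq.T2} up to a constant, cf.\ \cite{BGL,OV}. For $t\in(0,1)$, let
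\[
\nu_t:=(1+tr)\mu\quad\text{with}\quad r(x):=\operatorname{sgn}(|x_1|-2)\,\one_{\{|x_2|<1\}}.
\]
If $g$ is convex, then $u\mapsto g(u,x_2)+g(-u,x_2)$ is nondecreasing on $[0,\infty)$. Thus, $\mu\preceq\nu_t$. Moreover, $H(\nu_t|\mu)\le t^2$.

Let $(X,Y)$ be any martingale coupling of $\mu$ and $\nu_t$. Since $X_2$ and $Y_2$ have the same law, they coincide almost surely. With $S:=\{|X_2|<1\}$, the martingale property gives
\[
\frac t8=\E\big[(|Y_1|-|X_1|)\one_S\big]=\E\big[\big(|Y_1|-\operatorname{sgn}(X_1)Y_1\big)\one_S\big]\le6\,\mathbb P\big(S\cap\{X_1Y_1<0\}\big).
\]
On the last event, $|Y_1-X_1|\ge2$. Hence, $\E\,c(Y-X)\ge t/12$, which is not bounded by a multiple of $t^2$. By the proof of Corollary \ref{cor.static}, \eqref{eq.intro} fails for this $\mu$, even if its right-hand side is multiplied by an arbitrary constant.

\end{document}
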